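# A Quantitative Fundamental Theorem for Arbitrary Factored Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen Garrabrant's fundamental theorem of finite factored sets, which equates conditional orthogonality with conditional independence in all product distributions. We introduce the *depth* of an entanglement, which is infinite exactly in the orthogonal case. We prove that depth $d$ in dimension $n$ permits dependence at most $e^{-d^2/2n}$ in any product distribution, with the optimal constant in the exponent. A weighted form of this bound holds for arbitrarily many factors of arbitrary size, with no reference measure. It proves Garrabrant's conjecture on finite-dimensional factored sets and extends the fundamental theorem to infinite dimension. We also show that no combinatorial criterion can capture conditioning on continuous variables.

**Contents.** 1. Introduction · 2. Orthogonality in Arbitrary Dimension · 3. Cubes and Depth · 4. Polynomials and Distributions · 5. Sharpness · 6. Applications and Future Work

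## 1 Introduction

### 1.1 Structural Independence

A factored set is a sample space presented as a Cartesian product. Garrabrant (2021) defined a combinatorial relation $X\perp Y\mid Z$ on the partitions of a finite factored set. His fundamental theorem says that this relation holds exactly when
$$P(x\cap z)\,P(y\cap z)=P(x\cap y\cap z)\,P(z) \tag{1}$$
for all product distributions $P$ and all parts $x\in X$, $y\in Y$, $z\in Z$. Garrabrant et al. (2024) showed that this generalizes the soundness and completeness of $d$-separation.

Garrabrant conjectured that the theorem extends to finitely many infinite factors, and expected it to fail for infinitely many factors. Diffractor (2021) carried part of the theory over to countable products of compact metric spaces.

The strongest extension we know is that of Mayer (2024). He fixes a reference product measure on an arbitrary product, and characterizes the conditional independences shared by the product measures absolutely continuous with respect to it. His conditioning variable is arbitrary, but his criterion depends on the reference measure. His Remark 1.1 leaves the removal of that measure to future work.

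These results ask only whether (1) can fail. We ask how badly it can fail, and we do so without finiteness or a reference measure. Let $d$ be the least dimension of a binary subcube on which orthogonality fails. With $n$ factors, we will show that every product distribution satisfies
$$\Big|\sqrt{P(x\cap z)P(y\cap z)}-\sqrt{P(x\cap y\cap z)P(z)}\Big|\le e^{-d^2/2n}.$$
When $d=\infty$, this is (1). When $x$ and $y$ are disjoint and $z$ is the whole space, it gives the concentration of measure inequality for product spaces. To our knowledge the general bound is new even for finite factored sets.

### 1.2 Overview

Section 2 defines conditional orthogonality in any factored set, without reference to probability. Section 3 shows that it is decided on finite cubes, and defines depth.

Section 4 proves our main result, Theorem 2. It gives upper and lower bounds on dependence in terms of depth, and shows that orthogonality is equivalent to (1) in every dimension. This removes the reference measure whenever $Z$ is countable.

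Section 5 shows that the bounds are sharp. It also treats continuous conditioning variables, for which (1) can be vacuous. There our theorem does not replace Mayer's, and we prove that no purely combinatorial criterion exists. Section 6 gives applications and open questions.

## 2 Orthogonality in Arbitrary Dimension

We first recall the finite theory, and then make one change to it.

### 2.1 Factored Sets

For a partition $X$ of $S$, we write $[s]_X$ for the part containing $s$, and $X|E$ for the partition induced on $E\subseteq S$. The common refinement of $X$ and $Y$ is $X\vee Y$.

**Definition 1** (factored set). A factored set $F=(S,B)$ is a set $S$ with a set $B$ of nontrivial partitions of $S$, called factors, such that $s\mapsto([s]_b)_{b\in B}$ is a bijection onto $\prod_{b\in B}b$. Its dimension is $|B|$.

We assume $S$ is nonempty and identify it with this product. Throughout, $X,Y,Z$ are partitions of $S$.

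**Definition 2** (chimera, history). For $C\subseteq B$, let $\chi_C(s,t)$ be the point that agrees with $s$ on $C$ and with $t$ off $C$. For $E\subseteq S$, we say $C$ generates $X|E$ if $\chi_C(s,t)\in[s]_X\cap E$ for all $s,t\in E$. The history $h(X|E)$ is the smallest generating set, if there is one.

For finite $F$, Garrabrant writes $X\perp Y\mid Z$ if $h(X|z)\cap h(Y|z)=\emptyset$ for all $z\in Z$. We use two of his results.

**Theorem 1** (Garrabrant 2021, Theorems 3 and 2). *Let $F$ be finite.*

1. *$X\perp Y\mid Z$ if and only if (1) holds for all product distributions $P$ and all $x\in X$, $y\in Y$, $z\in Z$.*
2. *The compositional semigraphoid axioms hold. That is, the relation is symmetric in $X$ and $Y$, and for every partition $W$ the following are equivalent:*
   - *$X\perp (Y\vee W)\mid Z$;*
   - *$X\perp Y\mid Z$ and $X\perp W\mid Z$;*
   - *$X\perp Y\mid Z$ and $X\perp W\mid (Z\vee Y)$.*

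### 2.2 Tail Classes and History

In infinite dimension a smallest generating set need not exist. We avoid this by only comparing points that differ in finitely many factors.

**Definition 3** (tail class). Let $\operatorname{diff}(s,t)=\{b\in B: [s]_b\ne[t]_b\}$. We call $s$ and $t$ close if this set is finite. The equivalence classes of closeness are called tail classes.

**Proposition 1.** *If $E$ lies in a single tail class, then $h(X|E)$ exists.*

*Proof.* The set $B$ generates $X|E$. Since $\chi_{C\cap D}(s,t)=\chi_C(\chi_D(s,t),t)$, generating sets are closed under finite intersections.

Let $H$ be the intersection of all generating sets, and fix $s,t\in E$. For each of the finitely many $b\in\operatorname{diff}(s,t)\setminus H$, choose a generating set that omits $b$. Intersecting $B$ with these sets gives a generating set $C$ that agrees with $H$ on $\operatorname{diff}(s,t)$. Thus $\chi_H(s,t)=\chi_C(s,t)\in[s]_X\cap E$, so $H$ generates $X|E$. ∎

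**Definition 4** (conditional orthogonality). In an arbitrary factored set, we write $X\perp Y\mid Z$ if
$$h(X|z\cap\tau)\cap h(Y|z\cap\tau)=\emptyset$$
for all $z\in Z$ and all tail classes $\tau$.

A finite-dimensional factored set has just one tail class, so there this is Garrabrant's definition unchanged.

### 2.3 Separators

It will be convenient to express disjointness of histories with one set of factors.

**Definition 5** (separator). Given $X$ and $Y$, a set $C\subseteq B$ is a separator for $E\subseteq S$ if
$$\chi_C(s,t)\in[s]_X\cap[t]_Y\cap E\quad\text{for all }s,t\in E. \tag{2}$$

**Proposition 2.** *Let $E$ lie in a single tail class. Then $h(X|E)\cap h(Y|E)=\emptyset$ if and only if $E$ has a separator.*

*Proof.* If $C$ is a separator, then $C$ generates $X|E$. Also $B\setminus C$ generates $Y|E$, because $\chi_{B\setminus C}(t,s)=\chi_C(s,t)$. So the histories are disjoint.

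Conversely, suppose $C=h(X|E)$ and $D=h(Y|E)$ are disjoint. For $s,t\in E$, the point $r=\chi_C(s,t)$ lies in $[s]_X\cap E$. It agrees with $t$ on $D$, so $r=\chi_D(t,r)\in[t]_Y$. ∎

## 3 Cubes and Depth

We now show that every failure of orthogonality is visible on a finite cube. The size of the smallest such cube will be our measure of entanglement.

### 3.1 Witnesses

**Definition 6** (box, cube). A box is a finite set of the form $R=\prod_{b\in B}R_b$, with $\emptyset\neq R_b\subseteq b$. Its set of directions is $\operatorname{dir}(R)=\{b:|R_b|\ge2\}$.

For close points $s,t$, the cube $[s,t]$ is the box with $R_b=\{[s]_b,[t]_b\}$. A diagonal of a cube $R$ is an ordered pair $(s,t)$ with $[s,t]=R$.

A box $R$ is itself a finite factored set, with factors $b|R$ for $b\in\operatorname{dir}(R)$. Its chimera functions are the restrictions of those of $F$.

**Definition 7** (witness). A box $R$ is a witness for $(X,Y,Z)$ if $X|R$ and $Y|R$ are not orthogonal given $Z|R$ in this finite factored set.

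By Proposition 2, $R$ is a witness exactly when $z\cap R$ has no separator for some $z\in Z$. We will detect witnesses by summing over diagonals.

**Definition 8** (test). A test is a triple $(f,g,z)$, where $z\in Z$ and $f,g:S\to\mathbb R$ are bounded functions, constant on the parts of $X$ and of $Y$ respectively. Given a test and a cube $R$, let
$$\varphi(s,t)=1_z(s)\,1_z(t)\,f(s)\,\big(g(t)-g(s)\big),\qquad c(R)=\sum_{(s,t):\,[s,t]=R}\varphi(s,t).$$

**Lemma 1.** *If a cube $R$ is not a witness, then $c(R)=0$ for every test.*

*Proof.* Let $C$ be a separator for $z\cap R$. The map
$$(s,t)\mapsto(s',t')=(\chi_C(s,t),\chi_C(t,s))$$
is an involution on the diagonals of $R$. By (2) it preserves the set of diagonals with both ends in $z$, and $\varphi$ vanishes on all other diagonals. On this set, (2) gives $f(s')=f(s)$, $g(s')=g(t)$ and $g(t')=g(s)$. Hence $\varphi(s',t')=-\varphi(s,t)$, and $c(R)=-c(R)$. ∎

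**Lemma 2.** *Every witness $R_0$ contains a witness cube $R$ with $c(R)\neq0$ for some test $(1_x,1_y,z)$, where $x\in X$ and $y\in Y$.*

*Proof.* By Theorem 1, there is a product distribution $P$ on $R_0$ for which (1) fails at some $x,y,z$. For the test $(1_x,1_y,z)$, the difference between the two sides of (1) is
$$\sum_{s,t\in R_0}P(\{s\})P(\{t\})\,\varphi(s,t). \tag{3}$$
Group the terms according to the cube $[s,t]$. Since $P$ is a product, $P(\{s\})P(\{t\})$ is the same for all diagonals of a given cube. So some cube $R\subseteq R_0$ has $c(R)\ne0$. It is a witness by Lemma 1. ∎

**Proposition 3.** *$X\perp Y\mid Z$ if and only if no cube is a witness.*

*Proof.* Suppose $X\perp Y\mid Z$. A cube $R$ lies in one tail class $\tau$ and is closed under chimeras. So a separator for $z\cap\tau$ is also a separator for $z\cap R$, and $R$ is not a witness.

Conversely, suppose some $E=z\cap\tau$ has no separator. For fixed $s,t\in E$, the condition in (2) depends only on the intersection of $C$ with the finite set $\operatorname{diff}(s,t)$. It therefore defines a closed subset of the compact space $\{0,1\}^B$. These closed sets have empty intersection, so finitely many of them already do.

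The finitely many points involved are pairwise close, so they lie in a box $R_0\subseteq\tau$. Then $z\cap R_0$ has no separator, and Lemma 2 gives a witness cube. ∎

### 3.2 Depth

**Definition 9** (depth). A weighting is a function $w:B\to[0,\infty)$. We write $w(A)=\sum_{b\in A}w(b)$ and $\|w\|^2=\sum_{b\in B}w(b)^2$. The $w$-depth is
$$d_w(X,Y\mid Z)=\inf\{w(\operatorname{dir}R): R\text{ is a witness cube for }(X,Y,Z)\},$$
with $\inf\emptyset=\infty$. The depth $d(X,Y\mid Z)$ is the case $w\equiv1$.

We omit the arguments when they are clear. By Proposition 3, for any weighting, $d_w=\infty$ if and only if $X\perp Y\mid Z$. The semigraphoid axioms become identities for depth.

**Proposition 4.** *$d_w(X,Y\mid Z)$ is symmetric in $X$ and $Y$, and*
$$\begin{aligned}d_w(X,Y\vee W\mid Z)&=\min\{d_w(X,Y\mid Z),\,d_w(X,W\mid Z)\}\\&=\min\{d_w(X,Y\mid Z),\,d_w(X,W\mid Z\vee Y)\}.\end{aligned}$$
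*In particular, conditional orthogonality is a compositional semigraphoid in every factored set.*

*Proof.* Restriction to a cube commutes with $\vee$. Apply part 2 of Theorem 1 in each cube. This gives symmetry. It also shows, for each line, that a cube is a witness for the triple on the left exactly when it is a witness for one of the two triples on the right. ∎

## 4 Polynomials and Distributions

Large depth will force a polynomial built from $P$ to vanish to high order at one point. We first bound such polynomials, and then construct the one we need.

### 4.1 Polynomials That Vanish to High Order

The next lemma is dual to a statement about approximating the AND function in low degree. Up to constant factors in the degree, that statement is known for equal weights (Kahn, Linial and Samorodnitsky 1996; Buhrman et al. 1999), and for general weights with constant error (Ambainis 2010). Kuwahara et al. (2017) and Anshu and Metger (2023) derive concentration inequalities from polynomial approximations, and our strategy is related to theirs.

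We need sharp constants, so we give a direct proof. Bounding the order of a zero by complex analysis is a classical idea; see Borwein, Erdélyi and Kós (1999).

**Lemma 3.** *Let $K$ be finite, and let $w:K\to[0,\infty)$, $\delta\geq0$ and $\lambda>0$. Let $(a_T)_{T\subseteq K}$ be real numbers, and put $\hat a_A=\sum_{T\supseteq A}a_T$. If $\hat a_A=0$ whenever $w(A)<\delta$, then*
$$|a_\emptyset|\le e^{-\lambda\delta}\prod_{b\in K}\cosh(\lambda w(b))\cdot\sum_{T\subseteq K}|a_T|.$$

*Proof.* Increasing the weights preserves the hypothesis, so by continuity we may assume they are all positive. For complex $\zeta$ with $\operatorname{Re}\zeta\ge0$, put
$$r_b=e^{-\lambda w(b)},\qquad \xi_b=e^{-\zeta w(b)},\qquad \rho_b=\frac{r_b-\xi_b}{1-r_b\xi_b},\qquad \sigma_b=\frac{r_b+\xi_b}{1+r_b\xi_b}.$$
Here $0<r_b<1$ and $|\xi_b|\le1$. Both fractions are automorphisms of the unit disc applied to $\xi_b$, so $|\rho_b|\le 1$ and $|\sigma_b|\le1$. Also,
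$$|\rho_b-\sigma_b|=\frac{2|\xi_b|(1-r_b^2)}{|1-r_b^2\xi_b^2|}\le2|\xi_b|.$$

Define
$$H(\zeta)=\sum_{T\subseteq K}a_T\prod_{b\in T}\rho_b\prod_{b\in K\setminus T}\sigma_b.$$
This function is holomorphic near the closed right half-plane, and $|H|\le\sum_T|a_T|$ on that half-plane. Expanding $\rho_b=(\rho_b-\sigma_b)+\sigma_b$ gives
$$H(\zeta)=\sum_{A\subseteq K}\hat a_A\prod_{b\in A}(\rho_b-\sigma_b)\prod_{b\in K\setminus A}\sigma_b.$$
Only sets with $w(A)\ge\delta$ contribute. Hence
$$|H(\zeta)|\le e^{-\delta\operatorname{Re}\zeta}\sum_A2^{|A|}|\hat a_A|.$$

Thus $G(\zeta)=e^{\delta\zeta}H(\zeta)$ is bounded on the half-plane, and $|G|\le\sum_T|a_T|$ on the imaginary axis. Apply the maximum principle to $G(\zeta)/(1+\eta\zeta)$, which tends to zero at infinity, and let $\eta\downarrow0$. This gives $|G(\lambda)|\le\sum_T|a_T|$.

At $\zeta=\lambda$ we have $\rho_b=0$ and $\sigma_b=2r_b/(1+r_b^2)=1/\cosh(\lambda w(b))$. So $G(\lambda)=e^{\lambda\delta}a_\emptyset/\prod_b\cosh(\lambda w(b))$, and the lemma follows. ∎

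The factor in Lemma 3 is the Chernoff bound for $\Pr[\sum_b\pm w(b)\ge\delta]$, with independent fair signs. Theorem 1.1 of Bogdanov et al. (2019) shows that no valid factor is smaller than this probability.

### 4.2 Distributions on Arbitrary Factored Sets

**Definition 10** (measurable factored set). A measurable factored set is a factored set with a $\sigma$-algebra on each factor. We give $S$ the product $\sigma$-algebra. A distribution on $F$ is a product probability measure $P=\bigotimes_{b\in B}P_b$. A partition is measurable if its parts are. An $X$-event is a measurable union of parts of $X$.

We make no topological or countability assumptions. The uniform distribution on a cube is always a distribution on $F$, since each of its factors is an independent point mass or fair two-point mixture.

**Definition 11** (dependence bound). For a weighting with $\|w\|<\infty$, let
$$\varepsilon_w=\inf_{\lambda>0}\ e^{-\lambda d_w}\prod_{b\in B}\cosh(\lambda w(b)),$$
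where $e^{-\infty}=0$.

The inequality $\cosh u\le e^{u^2/2}$ shows that the product converges. Optimizing over $\lambda$ then gives, for $w\ne0$,
$$\varepsilon_w\le\exp\!\big(-d_w^2/(2\|w\|^2)\big). \tag{4}$$

For the rest of this subsection, fix a distribution $P$ on $F$ and a test $(f,g,z)$ with $f$, $g$ and $z$ measurable. For finite $J\subseteq B$, let $M_J$ be the operator on $L^2(P)$ that integrates out the factors in $J$. These operators are commuting orthogonal projections, with $M_JM_{J'}=M_{J\cup J'}$. As $K$ increases through the finite subsets of $B$,
$$M_Ku\to\int u\,dP\quad\text{in }L^2(P),\text{ for every }u\in L^2(P). \tag{5}$$
Indeed, this is clear if $u$ depends on finitely many factors. Such functions are dense, and each $M_K$ is a contraction.

For finite $K$ and $T\subseteq K$, let
$$\Pi_T=M_{K\setminus T}\prod_{b\in T}(I-M_{\{b\}}).$$
These are the projections of the Hoeffding (1948) decomposition. They are mutually orthogonal and sum to $I$, so Cauchy–Schwarz gives
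$$\sum_{T\subseteq K}|\langle u,\Pi_Tv\rangle|\le\sum_{T\subseteq K}\|\Pi_Tu\|_2\|\Pi_Tv\|_2\le\|u\|_2\|v\|_2. \tag{6}$$
Finally, for a bounded operator $U$ on $L^2(P)$, let
$$\Lambda(U)=\langle f1_z,\,U(g1_z)\rangle-\langle fg1_z,\,U1_z\rangle.$$

**Lemma 4.** *If $J$ is finite and $w(J)<d_w$, then $\Lambda(M_J)=0$.*

*Proof.* Draw $s$ from $P$, and obtain $t$ by independently resampling the factors in $J$. Then $\Lambda(M_J)=\mathbb E\,\varphi(s,t)$.

For $C\subseteq J$, exchanging the coordinates of $s$ and $t$ in $C$ preserves their joint law. Therefore
$$\Lambda(M_J)=\mathbb E\Big[2^{-|J|}\sum_{C\subseteq J}\varphi\big(\chi_C(t,s),\chi_C(s,t)\big)\Big].$$
The inner sum visits each diagonal of $[s,t]$ equally often, so it is a multiple of $c([s,t])$. The directions of this cube lie in $J$, so it is not a witness. By Lemma 1, the inner sum is zero at every sample point. ∎

**Proposition 5.** *If $\|w\|<\infty$ and $K\subseteq B$ is finite, then*
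$$|\Lambda(M_K)|\le\varepsilon_w\sum_{T\subseteq K}|\Lambda(\Pi_T)|.$$

*Proof.* Let $a_T=\Lambda(\Pi_T)$, so that $a_\emptyset=\Lambda(M_K)$. For $A\subseteq K$,
$$\sum_{T:\,A\subseteq T\subseteq K}\Pi_T=\prod_{b\in A}(I-M_{\{b\}})=\sum_{J\subseteq A}(-1)^{|J|}M_J.$$
By Lemma 4, $\hat a_A=0$ whenever $w(A)<d_w$. So Lemma 3 applies for every finite $\delta\in[0,d_w]$ and every $\lambda>0$. Since $\cosh\ge1$, we may enlarge its product from $K$ to $B$. Now let $\delta$ tend to $d_w$, and take the infimum over $\lambda$. ∎

### 4.3 The Quantitative Fundamental Theorem

We can now prove the main result. Given $P,x,y,z$, write
$$\alpha=P(x\cap z)\,P(y\cap z),\qquad\beta=P(x\cap y\cap z)\,P(z).$$

**Theorem 2.** *Let $F$ be a measurable factored set of any size and dimension, and let $X,Y,Z$ be measurable partitions.*

1. *For every weighting with $\|w\|<\infty$, every distribution $P$ on $F$, every $X$-event $x$, every $Y$-event $y$, and every $z\in Z$,*
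$$\big|\sqrt\alpha-\sqrt\beta\big|\le\varepsilon_w.$$
*In particular, if $F$ has finite dimension $n\geq 1$, then $|\sqrt\alpha-\sqrt\beta|\le e^{-d^2/2n}$.*
2. *If $d<\infty$, then the uniform distribution on some cube with $d$ directions satisfies $|\alpha-\beta|\ge4^{-d}$ for some $x\in X$, $y\in Y$, $z\in Z$.*
3. *$X\perp Y\mid Z$ if and only if $\alpha=\beta$ for all distributions $P$ on $F$ and all $x\in X$, $y\in Y$, $z\in Z$.*

*Proof.* For part 1, use the test $(1_x,1_y,z)$. For every finite $K$, (6) gives
$$\sum_{T\subseteq K}|\Lambda(\Pi_T)|\le\|1_{x\cap z}\|_2\|1_{y\cap z}\|_2+\|1_{x\cap y\cap z}\|_2\|1_z\|_2=\sqrt\alpha+\sqrt\beta.$$
By (5), $\Lambda(M_K)\to\alpha-\beta$. So Proposition 5 yields
$$|\alpha-\beta|\le\varepsilon_w\big(\sqrt\alpha+\sqrt\beta\big).$$
If $\alpha=\beta=0$ there is nothing to prove, and otherwise we divide by $\sqrt\alpha+\sqrt\beta$. The finite-dimensional statement follows from (4) with $w\equiv1$.

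For part 2, let $R$ be a witness cube with $d$ directions. Its proper subcubes have fewer directions, so they are not witnesses. By Lemma 2, $c(R)\neq0$ for some test $(1_x,1_y,z)$ made from parts. Evaluate (3) for the uniform distribution on $R$. The proper subcubes contribute nothing by Lemma 1, so $\alpha-\beta=4^{-d}c(R)$. Since $c(R)$ is a nonzero integer, the bound follows.

For part 3, if $X\perp Y\mid Z$, then Proposition 3 gives $d_w=\infty$ for the weighting $w\equiv0$. Thus $\varepsilon_w=0$, and part 1 gives $\alpha=\beta$. If orthogonality fails, then $d<\infty$ by Proposition 3, and part 2 applies. ∎

In finite dimension, part 3 is Conjecture 1 of Garrabrant (2021), with distributions understood as product measures. For a discrete conditioning variable, we obtain a criterion for ordinary conditional independence in every dimension.

**Corollary 1.** *In Theorem 2, suppose $Z$ has countably many parts. Then $X\perp Y\mid Z$ if and only if, in every distribution on $F$, the $X$-events and the $Y$-events are conditionally independent given the $\sigma$-algebra generated by $Z$.*

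*Proof.* For countable $Z$, this conditional independence says that $\alpha=\beta$ for all $X$-events, $Y$-events and parts $z$. Orthogonality implies this by part 1. The converse follows from part 3. ∎

## 5 Sharpness

We now examine the two bounds in Theorem 2 and the countability assumption in Corollary 1.

### 5.1 Examples

**Example 1.** Let $x,y$ be disjoint nonempty measurable sets. Let $X=\{x,S\setminus x\}$, $Y=\{y,S\setminus y\}$ and $Z=\{S\}$.

A cube that misses $x$ has the separator $\emptyset$, and one that misses $y$ has the separator $B$. A cube that meets both has no separator, since (2) would produce a point of $x\cap y$. So $d_w$ is the infimum of $w(\operatorname{diff}(s,t))$ over close pairs $s\in x$, $t\in y$. Theorem 2 becomes
$$P(x)P(y)\le\exp(-d_w^2/\|w\|^2),$$
the familiar two-set form of the bounded differences inequality (McDiarmid 1989).

Garrabrant's proposed obstruction in infinite dimension has this form. There $S=\{0,1\}^{\mathbb N}$, and $x$ and $y$ are the singletons of the two constant sequences. He expected $X$ and $Y$ to count as entangled, although $P(x)P(y)=0$ for every $P$. Under Definition 4 they are orthogonal, because the two sequences are not close. By Theorem 2, any definition that satisfies the fundamental theorem must agree with ours on measurable partitions.

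**Proposition 6.**

1. *For each $d\ge1$, there is a triple of depth $d$ with $|\alpha-\beta|\le4^{-d}$ for all distributions and all parts.*
2. *Let $1\le d\le n$ with $n+d$ even, and let $w\equiv1$. There is a triple of depth $d$ in dimension $n$ with $|\sqrt\alpha-\sqrt\beta|\ge\varepsilon_w/(n+1)$ for some distribution and some parts.*

*Proof.* Both triples come from Example 1. For part 1, take opposite corners of $\{0,1\}^d$. For any choice of parts, $|\alpha-\beta|=P(x)P(y)$. This is a product of $d$ numbers of the form $p(1-p)\le1/4$.

For part 2, let $k=(n+d)/2$, and let $P$ be uniform on $\{0,1\}^n$. Let $x$ consist of the strings with at least $k$ ones, and $y$ of those with at most $n-k$ ones. The depth is $d$, and
$$|\sqrt\alpha-\sqrt\beta|=P(x)\ge2^{-n}\binom nk.$$
If $d=n$, then $\varepsilon_w=2^{-n}$, and we are done. Otherwise let $p=k/n$, and choose $\lambda$ with $e^{2\lambda}=p/(1-p)$. Then
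$$\varepsilon_w\le e^{-\lambda d}\cosh^n\lambda=2^{-n}p^{-k}(1-p)^{-(n-k)}.$$
Since $k$ is a mode of the binomial distribution with parameters $n$ and $p$, we have $\binom nkp^k(1-p)^{n-k}\ge1/(n+1)$. The claim follows. ∎

In the second construction, let $n\to\infty$ with $d/\sqrt n\to u$. By the central limit theorem, $P(x)$ tends to the standard Gaussian tail at $u$. So $e^{-d^2/2n}$ cannot be replaced by any fixed multiple of $e^{-\kappa d^2/n}$ with $\kappa>1/2$.

Depth can also be large when the events involved are not far apart.

**Example 2.** Let $S=\{0,1\}^n$ with $n\geq3$. Let $X$ record the first bit and $Y$ the last. Let $z$ be the set of strings with no two adjacent ones, and let the other parts of $Z$ be singletons.

If a cube $R$ fixes bit $i$, then the first $i$ factors form a separator for $z\cap R$. So no proper subcube is a witness. The numbers of strings in $z$ with end bits $00,01,10,11$ are the Fibonacci numbers $\phi_n,\phi_{n-1},\phi_{n-1},\phi_{n-2}$. Cassini's identity $\phi_n\phi_{n-2}-\phi_{n-1}^2=\pm1$ shows that (1) fails for the uniform distribution. Thus the depth is $n$, although all four pairs of end bits occur in $z$ within a single two-dimensional cube.

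### 5.2 Conditioning on Null Events

When the parts of $Z$ have probability zero, (1) says nothing, and one uses conditional distributions instead. Mayer (2024, Section 8) showed that it is then not enough for the parts of $Z$ to be rectangles. The first half of the next proof is an instance of that phenomenon. The second half shows that no other combinatorial condition can work either.

**Theorem 3.** *There are two factored sets of dimension two, with standard Borel factors, each carrying Borel variables $i,j,\theta$ with standard Borel ranges, such that:*

1. *There are bijections between corresponding factors that carry the three partitions induced by $i,j,\theta$ onto their counterparts.*
2. *In one factored set, $i$ and $j$ are conditionally independent given $\theta$ in every distribution. In the other, this fails for some distribution.*

*Hence no property of the abstract factored set and the three partitions characterizes conditional independence in all distributions.*

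*Proof.* For a rational vector space $V$, consider the two-factor set $(\{0,1\}\times V)^2$, and write its points as $((i,p),(j,q))$. Define four linear forms in $(u,v)$:
$$\ell_0=u,\qquad \ell_1=v,\qquad \ell'_0=u+v,\qquad \ell'_1=u+2v.$$
Any two of them are linearly independent. Let $\theta\in V^2$ be the unique solution of $\ell_i(\theta)=p$ and $\ell'_j(\theta)=q$. Let $X,Y,Z$ be the partitions induced by $i,j,\theta$. The part of $Z$ on which $\theta=(u,v)$ is
$$\{(0,u),(1,v)\}\times\{(0,u+v),(1,u+2v)\}.$$
The first factor alone is a separator for it, so $X\perp Y\mid Z$.

We use two choices of $V$. The first is $\mathbb R$. The second is the space $V'$ of finitely supported functions $\mathbb R\to\mathbb Q$. Listing support points and values identifies $V'$ with the standard Borel space
$$\bigsqcup_{k\ge0}\ \{(t_1,\dots,t_k)\in\mathbb R^k:t_1<\dots<t_k\}\times(\mathbb Q\setminus\{0\})^k.$$
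The linear operations and the evaluation map are Borel, so $\theta$ is Borel in both cases. Both spaces have dimension $2^{\aleph_0}$ over $\mathbb Q$. Any linear isomorphism between them gives the bijections in part 1.

*The case $V=\mathbb R$.* Let $i,j$ be fair bits and let $p,q$ have the standard Gaussian density $\gamma$, all independently. By a change of variables, $(i,j,\theta)$ has density
$$\tfrac14\,\gamma(\ell_i(\theta))\,\gamma(\ell'_j(\theta))\,J_{ij},\qquad (J_{ij})=\big(|\det(\ell_i,\ell'_j)|\big)=\begin{pmatrix}1&2\\1&1\end{pmatrix}.$$
For every $\theta$, this $2\times2$ table has rank two. So $i$ and $j$ are not conditionally independent given $\theta$.

*The case $V=V'$.* Let $P$ be any distribution on the factored set. Let $N$ be the set of $t\in\mathbb R$ with $P(p(t)\ne0)>0$ or $P(q(t)\ne0)>0$. Each such $t$ is an atom of the law of the $k$th support point of $p$ or of $q$, for some $k$. Hence $N$ is countable.

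The variables $p$ and $q$ are independent and finitely supported. By Fubini's theorem, almost surely no $t\notin N$ has both $p(t)\neq0$ and $q(t)\ne0$.

Let $D$ be the countable set of pairs $(u,v)$ supported in $N$. For $(u,v)\notin D$, let $t$ be the least point outside $N$ with $(u(t),v(t))\ne(0,0)$. At most one of the four forms vanishes at $(u(t),v(t))$. Let $L_k$ be the set of pairs for which $\ell_k$ vanishes there, and $L'_k$ the set for which $\ell'_k$ does. The five sets $D,L_0,L_1,L'_0,L'_1$ are Borel and pairwise disjoint.

If $\theta=(u,v)\notin D$, then $p(t)=\ell_i(u(t),v(t))$ and $q(t)=\ell'_j(u(t),v(t))$. Almost surely one of these is zero. Thus almost surely $\theta\in D\cup L_i\cup L'_j$.

It follows that $i=k$ almost surely on $\{\theta\in L_k\}$, and $j=k$ almost surely on $\{\theta\in L'_k\}$. So for almost every value of $\theta$ outside $D$, one of $i,j$ is conditionally constant, and the two are conditionally independent. Since $D$ is countable, only its values of positive probability matter. At those values, conditional independence follows from $X\perp Y\mid Z$ and Theorem 2. ∎

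## 6 Applications and Future Work

We end with two consequences of the quantitative bound, followed by some questions we have not settled.

### 6.1 Detecting Entanglement with Few Coins

Suppose an experimenter can fix some factors and randomize the rest. If any distribution shows substantial dependence, then randomizing $O(\sqrt n)$ factors is enough to produce some dependence.

**Corollary 2.** *In Theorem 2, let $F$ have finite dimension $n$. Suppose $|\alpha-\beta|\ge\eta>0$ for some $P,x,y,z$ as in part 1. Then (1) fails in a distribution where at most $\sqrt{2n\ln(2/\eta)}$ factors are fair coins and all other factors are fixed.*

*Proof.* By part 1 of Theorem 2, $\eta\le2|\sqrt\alpha-\sqrt\beta|\le2e^{-d^2/2n}$. This bounds $d$, and part 2 gives the distribution. ∎

The order $\sqrt n$ is necessary. In the second construction of Proposition 6, taking $d$ near $\sqrt n$ keeps $|\alpha-\beta|$ bounded away from zero, while no cube with fewer than $d$ directions is a witness.

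### 6.2 Maximal Correlation

Without conditioning, depth controls all functions of $X$ and $Y$ at once, however many parts they have.

**Corollary 3.** *Let $Z=\{S\}$, and let $w$ satisfy $\|w\|<\infty$ and $\varepsilon_w<1$. Let $P$ be a distribution on $F$. Let $f$ and $g$ be bounded measurable functions of mean zero, constant on the parts of $X$ and of $Y$ respectively. Then*
$$|\mathbb E[fg]|\le\frac{\varepsilon_w}{1-\varepsilon_w}\,\|f\|_2\,\|g\|_2.$$

*Proof.* Use the test $(f,g,S)$. For $T\ne\emptyset$ we have $\Pi_T1=0$, so $\Lambda(\Pi_T)=\langle f,\Pi_Tg\rangle$. Proposition 5 and (6) give
$$|\Lambda(M_K)|\le\varepsilon_w\big(|\Lambda(M_K)|+\|f\|_2\|g\|_2\big).$$
By (5), $\Lambda(M_K)\to-\mathbb E[fg]$. Rearranging gives the result. ∎

Equality holds for the centered indicators of opposite corners of $\{0,1\}^n$, with $P$ uniform and $w\equiv1$.

### 6.3 Open Questions

Proposition 6 leaves a factor of at most $n+1$. We do not know the exact maximum of $|\sqrt\alpha-\sqrt\beta|$ for each dimension and depth.

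Theorem 3 rules out a criterion for continuous conditioning that sees only the partitions. A criterion that uses the Borel structure, but no reference measure, may still exist.

## References

Ambainis, A. (2010). Quantum search with variable times. *Theory of Computing Systems* 47.

Anshu, A., and T. Metger (2023). Concentration bounds for quantum states and limitations on the QAOA from polynomial approximations. ITCS 2023. arXiv:2209.02715.

Bogdanov, A., N. S. Mande, J. Thaler, and C. Williamson (2019). Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326.

Borwein, P., T. Erdélyi, and G. Kós (1999). Littlewood-type problems on $[0,1]$. *Proceedings of the London Mathematical Society* 79.

Buhrman, H., R. Cleve, R. de Wolf, and C. Zalka (1999). Bounds for small-error and zero-error quantum algorithms. FOCS 1999.

Diffractor (2021). Countably factored spaces. AI Alignment Forum.

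Garrabrant, S. (2021). Temporal inference with finite factored sets. arXiv:2109.11513.

Garrabrant, S., M. G. Mayer, M. Wache, L. Lang, S. Eisenstat, and H. Dell (2024). Factored space models: Towards causality between levels of abstraction. arXiv:2412.02579.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

Kahn, J., N. Linial, and A. Samorodnitsky (1996). Inclusion-exclusion: Exact and approximate. *Combinatorica* 16.

Kuwahara, T., I. Arad, L. Amico, and V. Vedral (2017). Local reversibility and entanglement structure of many-body ground states. *Quantum Science and Technology* 2.

Mayer, M. G. (2024). A theory of structural independence. arXiv:2412.00847.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*. Cambridge University Press.
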